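# Online Regression with a Gaussian Error Law in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion approximations predict that a well-tuned online regression estimator is Gaussian around its target. We show that a corrected form of stochastic gradient descent (SGD) obeys this prediction in total variation, jointly in all $p$ coordinates, for $p$ up to the sample size $N$ divided by a power of $\log N$. No regression model is assumed. We require a convex, uniformly analytic loss, sub-exponential predictors and residuals, a bounded target, and a nondegenerate Hessian and gradient covariance, with constants bounded by $K$. If $L\ge\log N$, $0<\varepsilon\le1/10$ and $N\ge p(KL/\varepsilon)^{C_0}$ for an absolute constant $C_0$, the studentized output is within $2e^{-L}$ of $\mathcal N(0,I_p)$. With probability at least $1-e^{-L}$, the studentizing matrix is within a factor $1+3\varepsilon$ of the sandwich covariance. The algorithm is randomized, makes one pass and stores a few $p\times p$ matrices. For $p\ge2N$, no estimator can attain this Gaussian law uniformly. We apply the result to sparse least squares after an arbitrary selection step on separate data.

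## 1 Introduction

We observe i.i.d. copies $(x_1,y_1),\dots,(x_N,y_N)$ of a pair $(x,y)$ with $x\in\mathbb R^p$, and wish to estimate

$$\theta_*=\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \mathbb E\,\ell(x^{\mathrm T}\theta,y).\tag{1.1}$$

Least squares, logistic regression and smooth robust regression have this form, whether or not the corresponding model is true. Write $\psi(u,y)=-\partial_u\ell(u,y)$, let primes denote derivatives in $u$, and put

$$H=-\mathbb E[\psi'(x^{\mathrm T}\theta_*,y)xx^{\mathrm T}],\qquad S=\mathbb E[\psi(x^{\mathrm T}\theta_*,y)^2xx^{\mathrm T}],\qquad V=H^{-1}SH^{-1}.$$

For fixed $p$, the sandwich matrix $V$ is the efficiency bound (Chamberlain, 1987), and averaged SGD attains it (Polyak & Juditsky, 1992).

**Stochastic Gradient Descent.** Fan, Gong, Li & Sun (2018) studied least-squares SGD by replacing it with an Ornstein–Uhlenbeck process. The time average of that process is approximately $\mathcal N(\theta_*,V/N)$. They left open how the accuracy of the replacement depends on the dimension, and they deferred nonlinear losses and heterogeneous noise.

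The underlying statistical question is whether an online algorithm can really deliver this Gaussian law when $p$ is large. There are three obstacles. Standard estimators can have bias of order $p/N$ in a fixed direction, which exceeds the standard error once $p\gg\sqrt N$ (Portnoy, 1988; Lin et al., 2024). Gaussian laws are close in total variation only if their covariances are close in relative Frobenius norm, and a sample covariance needs $N\gg p^2$ to reach that accuracy. Finally, the higher cumulants are unknown and the data may be discrete.

**Stochastic Gradient Descent with a Variance Budget.** We fix a covariance $\Gamma/N$ slightly above $V/N$. Alongside the iterate, the algorithm records how much of this covariance it has spent, and at the end it adds Gaussian noise with the unspent covariance. This alone corrects only second moments. On a small random fraction of the samples, the algorithm therefore makes a larger move drawn from an explicit two-dimensional density. These moves cancel the remaining errors and use a vanishing share of the budget.

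Under Assumption 2.1, for any fixed $\Gamma$ with $(1+\varepsilon)V\preceq\Gamma\preceq2\|V\|I$, Theorem 2.7 gives

$$\mathrm{TV}\big(\mathrm{Law}(\widehat\theta),\ \mathcal N(\theta_*,\Gamma/N)\big)\le2e^{-L}\qquad\text{if } L\ge\log N\text{ and } N\ge p(KL/\varepsilon)^{C_0}.$$

**Contributions.**

(i) We obtain a Gaussian approximation for the whole estimator over all Borel sets, in nearly linear dimension and without a model for $y$ given $x$. The error can be smaller than every power of $1/N$. See §2.

(ii) The covariance can be chosen from the data and made asymptotically equal to $V/N$. The range of dimensions is optimal up to logarithmic factors. See §3.

(iii) For sparse least squares we obtain simultaneous inference and false discovery rate control on a selected model of nearly linear size. The selection need not be correct. See §4.

**Related literature.** Quantitative diffusion approximations for unmodified SGD include Li & Wang (2022), Wang et al. (2025) and Keslin & Wu (2026).

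The closest results in growing dimension concern one scalar functional at a time. Bias correction gives asymptotic normality for $N\gg p^{3/2}$, up to logarithms (Chang, Kuchibhotla & Rinaldo, 2023; Lin et al., 2024). Higher-order corrections go further (Koltchinskii, 2022) and reach nearly linear dimension for least-squares contrasts (Chang & Kuchibhotla, 2026). Agrawalla, Balasubramanian & Ghosal (2025) prove Berry–Esseen bounds for a contrast of the last least-squares SGD iterate when $N\gtrsim p^{1+c}$. Sur & Candès (2019) allow proportional dimension, for a correct logistic model with Gaussian design.

Approximations in total variation usually rest on a likelihood. Examples are asymptotic equivalence (Grama & Nussbaum, 1998) and the Bernstein–von Mises theorem, which Katsevich (2023) proves for $N\gg p^2$. We know of no earlier model-free estimator whose joint law is close to a prescribed Gaussian at the root-$N$ scale when $p\gg\sqrt N$.

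Several ingredients have precedents:

- Subtracting gradient covariance from injected noise appears in Ahn, Korattikara & Welling (2012).
- Imaginary Gaussian noise is a classical debiasing device (Stefanski, 1989).
- Poisson randomization is used to estimate exponentials without bias (Beskos et al., 2006).
- Corney & Drummond (2003) represent quantum evolutions by Gaussians with random means and covariances.
- Lou, Bresler & Pananjady (2024) build reductions between statistical models from nearly positive signed kernels.

§2 presents the algorithm and the main theorem, §3 treats efficiency, §4 treats sparse regression, and §5 concludes. The proofs are in the appendices.

## 2 The Corrected Iteration and Its Gaussian Law

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. In any dimension, $\varphi$ is the standard normal density, and $g$ inside an expectation is a standard normal vector.

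**Assumption 2.1.** The loss is convex in its first argument, and the following hold for some $K\ge2$.

(i) (Light tails) For all unit vectors $v$ and all $t>0$, both $\mathbb P(|v^{\mathrm T}x|>Kt)$ and $\mathbb P(|\psi(x^{\mathrm T}\theta_*,y)|>Kt)$ are at most $2e^{-t}$.

(ii) (Analytic loss) $|\partial_u^k\psi(u,y)|\le K^kk!$ for all $k\ge1$, all real $u$ and all $y$.

(iii) (Nondegeneracy) $H\succeq I/K$, $S\succeq I/K$ and $|\theta_*|\le K$.

Condition (ii) holds for the squared, logistic and log-cosh losses.

Fix $N\ge3$, $0<\varepsilon\le1/10$ and $L\ge\log N$. For a sufficiently large absolute constant $c_0$, set

$$Q=\lceil(KL/\varepsilon)^2\rceil,\qquad s=Q^{c_0},\qquad M=s^{5/2},\qquad\delta=1/s.$$

Throughout this section we suppose that Assumption 2.1 holds and that, with $C_0=60c_0$,

$$N\ge p\,(KL/\varepsilon)^{C_0}.\tag{2.1}$$

In particular $p/N\le s^{-20}$.

### 2.1 The Algorithm

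**Burn-in.** Let $n=\lfloor\varepsilon N/20\rfloor$. On the first $n$ samples, run SGD from $0$ with stepsize $(pn)^{-1/2}$, projecting onto $\{|\theta|\le K\}$. Let $b$ be the average of the points at which gradients were evaluated.

Call a later sample *retained* if $|x|\le Q^2\sqrt p$ and $|\psi(x^{\mathrm T}b,y)|\le Q^2$. Let $\widehat H$ and $\widehat S$ be the averages of $-\psi'(x^{\mathrm T}b,y)xx^{\mathrm T}$ and $\psi(x^{\mathrm T}b,y)^2xx^{\mathrm T}$ over the next $n$ samples, counting unretained samples as zero. Then choose a symmetric matrix $\Gamma$, possibly using these data. Our guarantee will require

$$(1+\varepsilon)V\preceq\Gamma\preceq2\|V\|I.\tag{2.2}$$

**Refinement.** Put $T=(1-\varepsilon/5)N$, $t_0=\varepsilon N/10$, and

$$\gamma_t=\frac1{\max\{t_0/Q,\ t-t_0\}},\qquad B=\Big(\frac{\Gamma}{N\gamma_T}\Big)^{1/2}.$$

We use coordinates $\theta=b+Bw$, so the target is $w_*=B^{-1}(\theta_*-b)$. The state consists of an iterate $m\in\mathbb R^p$ and a spent covariance $D\succeq0$, both initially zero.

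Simulate a rate-one Poisson process on $[0,T]$. At each arrival time $t$, read one sample, write $\gamma=\gamma_t$, and set

$$a=B^{-1}\widehat H^{-1}x,\qquad z=Bx,\qquad q(u)=\sum_{k=0}^Q\frac{\partial_u^k\psi(x^{\mathrm T}b,y)}{k!}u^k.$$

For an unretained sample, set $a=z=0$ and $q=0$ instead. Next define

$$\sigma^2=z^{\mathrm T}Dz,\qquad r(\beta)=\mathbb E_g\,q(z^{\mathrm T}m+\beta+i\sigma g),\qquad U=[\,\gamma a,\ -Dz\,]\in\mathbb R^{p\times2}.$$

The polynomial $r$ has real coefficients. Call the sample *typical* if $|z^{\mathrm T}m|\le Q^{-2}$. Let $(r_0,r_1)=(r(0),r'(0))$ for a typical sample, and $(r_0,r_1)=(0,0)$ otherwise.

There are two kinds of move. The *ordinary move* is a gradient step together with its linearized covariance recursion:

$$m'=m+\gamma r_0a,\qquad D'=(I+\gamma r_1az^{\mathrm T})D(I+\gamma r_1az^{\mathrm T})^{\mathrm T}+\gamma^2r_0^2aa^{\mathrm T}.\tag{2.3}$$

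The *corrective move* with parameter $\xi\in\mathbb R^2$ is

$$m'=m+sU\xi,\qquad D'=D+s^2UU^{\mathrm T}.\tag{2.4}$$

To specify the law of $\xi$, define on $\mathbb C^2$

$$F_0(\alpha,\beta)=\exp\big\{r_0\alpha+r_1\alpha\beta-\tfrac12(r_0^2+r_1^2\sigma^2)\alpha^2\big\},\qquad F_1(\alpha,\beta)=1+\alpha r(\beta),$$

and let

$$F=F_0+M(F_1-F_0),\qquad\rho(\xi)=\varphi(\xi)\,\mathbb E_gF\big((\xi+ig)/s\big).\tag{2.5}$$

An atypical sample leaves the state unchanged. For a typical sample, make the ordinary move with probability $1-1/M$. Otherwise make the corrective move, drawing $\xi$ with density proportional to $\rho$ on the disc $\{|\xi|^2\le Q\}$.

**Output.** At time $T$, draw a fresh standard normal $g$ and return

$$\widehat\theta=b+B\big(m+(\gamma_TI-D)^{1/2}g\big).\tag{2.6}$$

If the $N$ samples run out, or an instruction is undefined, return $b$. We will show that this is extremely unlikely.

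The function $\rho$ is a polynomial multiple of $\varphi$ minus a multiple of a Gaussian density. Lemma 2.4(c) allows it to be sampled by rejection. In real arithmetic, a run costs $O(p^2)+Q^{O(1)}$ operations per sample on average.

### 2.2 Cancellation of the Gradient Noise

The notation $\widetilde O(\cdot)$ hides a power of $Q$ whose exponent is absolute and does not depend on $c_0$. For vectors and matrices it refers to the norms above. Taking $c_0$ large makes each term $\widetilde O(s^{-1/2})$ below smaller than $\varepsilon/100$.

A quantity is *negligible* if it is at most $N^{C}e^{-cQ}$, where $C,c>0$ denote absolute constants. By (2.1), $N$ is large when $c_0$ is, and $Q\ge400L\log N$. Negligible quantities are therefore at most $N^{-100}e^{-L}$.

**Lemma 2.2.** The event $\mathcal B=\{|b-\theta_*|+\|\widehat H-H\|+\|\widehat S-S\|\le s^{-4}\}$ has probability at least $1-e^{-L}$.

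In the next four lemmas we condition on burn-in data for which $\mathcal B$ and (2.2) hold. Let $G(w)=\mathbb E[a\,q(z^{\mathrm T}w)]$, a polynomial vector field. Let $\Phi_t(w)$ be the value at time $T$ of the solution of $\dot w=\gamma\,G(w)$ started from $w$ at time $t$.

**Lemma 2.3.** The map $\Phi_t$ is holomorphic on $\{w\in\mathbb C^p:|w|\le4\delta\}$, is real at real points, and has Lipschitz constant at most $(\gamma_T/\gamma_t)^{1/2}$. Moreover, $|\Phi_0(0)-w_*|$ is negligible.

Call a state with $D\succeq0$ *admissible* at time $t$ if

$$Y=\operatorname{diag}\big(s^2|m|^2,\ D/\gamma_t\big)\quad\text{satisfies}\quad\|Y\|<1-\varepsilon/4.$$

Call it *nearly admissible* if $|m|\le2\delta$ and $\|D\|\le(1-\varepsilon/5)\gamma_t$.

It helps to read the state as the complex vector $m+iD^{1/2}g$, a Gaussian with covariance $-D$. In this reading, one update acts as a first-order differential operator, with no diffusion term.

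**Lemma 2.4.** Fix an admissible state and a sample, and put $\kappa=\exp(Q^2|z^{\mathrm T}m|)$. Let $\Pi$ be the signed measure that gives mass $1-1/M$ to (2.3) and mass $\rho(\xi)\,d\xi/M$ to (2.4), for $\xi\in\mathbb R^2$.

(a) For every polynomial $u$, writing $\mathcal Lu(w)=q(z^{\mathrm T}w)\,a^{\mathrm T}\nabla u(w)$,

$$\int\mathbb E_g\,u(m'+iD'^{1/2}g)\,\Pi(dm',dD')=\mathbb E_g\,(u+\gamma\mathcal Lu)(m+iD^{1/2}g).\tag{2.7}$$

(b) $|\rho(\xi)|\le CM\kappa\,e^{-|\xi|^2/4}$ for all $\xi$.

(c) If the sample is typical, then $1/2\le\rho/\varphi\le3/2$ on $\{|\xi|^2\le Q\}$, and $\Pi$ differs negligibly in total variation from the transition of the algorithm.

**Lemma 2.5.** Outside an event of negligible probability, the state is admissible throughout $[0,T]$. If it ever ceases to be admissible, it is nearly admissible at the first such time.

Identity (2.7) concerns polynomials. To reach total variation we need arbitrary measurable $f:\mathbb R^p\to[-1,1]$. Let $u_T$ be the entire extension of $w\mapsto\mathbb Ef(w+\sqrt{\gamma_T}\,g)$, and put $u_t=u_T\circ\Phi_t$. With $\zeta\sim\mathcal N(0,D)$, define

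$$\langle u\rangle_{m,D}=\mathbb E\big[u(m+i\zeta);\ |\zeta|\le\delta/8\big],\qquad W_t(m,D)=\langle u_t\rangle_{m,D}.$$

Taking absolute values inside this expectation gives only a bound exponential in $p$. Such a bound would overwhelm the errors in Lemmas 2.4 and 2.5. The next lemma removes the dependence on dimension.

**Lemma 2.6.** $|W_t(m,D)|\le2$ for every such $f$ and every nearly admissible state.

These lemmas lead to our main result.

**Theorem 2.7.** Suppose that Assumption 2.1 holds, $N\ge3$, $0<\varepsilon\le1/10$, $L\ge\log N$ and $N\ge p(KL/\varepsilon)^{C_0}$. Whenever the burn-in event $\mathcal B$ and (2.2) hold,

$$\mathrm{TV}\Big(\mathrm{Law}(\widehat\theta\mid\text{burn-in data}),\ \mathcal N(\theta_*,\Gamma/N)\Big)\le e^{-L}.$$

For a deterministic $\Gamma$ satisfying (2.2), the unconditional distance is at most $2e^{-L}$.

**Remark.** The theorem needs only the spectral comparison (2.2). The unknown difference $\Gamma-V$ is filled by injected noise, so $V$ never has to be estimated in Frobenius norm.

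## 3 Attaining the Sandwich Covariance

The burn-in supplies the estimate $\widehat V=\widehat H^{-1}\widehat S\widehat H^{-1}$, which is accurate enough to choose $\Gamma$.

**Corollary 3.1.** Under the hypotheses of Theorem 2.7, take $\Gamma=(1+2\varepsilon)\widehat V$, or $\Gamma=I$ if $\widehat V$ is undefined or singular. With probability at least $1-e^{-L}$, we have $(1+\varepsilon)V\preceq\Gamma\preceq(1+3\varepsilon)V$. Moreover,

$$\sup_{A\subset\mathbb R^p\text{ Borel}}\Big|\mathbb P\big(\sqrt N\,\Gamma^{-1/2}(\widehat\theta-\theta_*)\in A\big)-\mathbb P(g\in A)\Big|\le2e^{-L}.$$

For example, fix $K$ and take $\varepsilon=1/\log N$ and $L=\log^2N$. For large $N$, the corollary covers all $p\le N/(\log N)^{4C_0}$. Gaussian confidence intervals, rectangles and ellipsoids then have their nominal coverage up to $2N^{-\log N}$, with covariance $(1+o(1))V/N$.

The condition on the dimension cannot be improved by more than logarithmic factors.

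**Proposition 3.2.** Let $x\sim\mathcal N(0,I_p)$ and $y\mid x\sim\mathcal N(x^{\mathrm T}\theta,1)$ with $|\theta|\le2$. For the squared loss, Assumption 2.1 holds with $K=2$ and $V=I$. If $p\ge2N$ and $N$ is large, then for every randomized estimator and every fixed $0\prec\Gamma\preceq1.1I$,

$$\sup_{|\theta|\le2}\mathrm{TV}\big(\mathrm{Law}_\theta(\widehat\theta),\ \mathcal N(\theta,\Gamma/N)\big)\ge1/6.$$

## 4 Sparse Online Regression

Now let $x\in\mathbb R^d$ with $d$ arbitrary, and take $\ell(u,y)=(y-u)^2/2$. We use the two-step design of Fan et al. (2018).

- Step 1. From a separate batch, select a nonempty set $\mathcal A$ of at most $k$ variables by any method.
- Step 2. Run the algorithm of §2 on $N$ new samples of $(x_{\mathcal A},y)$, with $\Gamma=\widehat\nu^2I$ and $\widehat\nu^2=(1+2\varepsilon)\|\widehat V\|$.

The target is the best linear predictor $\theta_{\mathcal A}$ of $y$ from $x_{\mathcal A}$, as in Rinaldo, Wasserman & G'Sell (2019). If a sparse linear model holds and $\mathcal A$ contains its support, this is the true coefficient vector. Otherwise the selected model is misspecified, which Theorem 2.7 permits.

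**Assumption 4.1.** For every $k$-sparse unit vector $v$, the variable $v^{\mathrm T}x$ satisfies the tail bound in Assumption 2.1(i), and $\mathbb E(v^{\mathrm T}x)^2\ge1/K$. The response satisfies the same tail bound, and $\operatorname{var}(y\mid x)\ge1/K$.

**Proposition 4.2.** Suppose that Assumption 4.1 holds with $K\ge2$, and that $N\ge3$, $0<\varepsilon\le1/10$, $L\ge\log N$ and $N\ge k(K^6L/\varepsilon)^{C_0}$. The following hold conditionally on Step 1.

(i) The vector $\sqrt N(\widehat\theta-\theta_{\mathcal A})/\widehat\nu$ is within $2e^{-L}$ in total variation of $|\mathcal A|$ independent standard normals.

(ii) The Benjamini–Hochberg procedure at level $\alpha\in(0,1)$, applied to the two-sided Gaussian p-values for the hypotheses $\theta_{\mathcal A,j}=0$, has false discovery rate at most $\alpha+2e^{-L}$.

(iii) Set to zero the coordinates of $\widehat\theta$ of magnitude at most $\tau=\widehat\nu\sqrt{2\log(2k/\alpha)/N}$. With probability at least $1-\alpha-2e^{-L}$, no null coordinate survives, every coordinate with $|\theta_{\mathcal A,j}|>2\tau$ survives, and the squared error is at most $4\tau^2\|\theta_{\mathcal A}\|_0$.

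## 5 Conclusion

For analytic convex losses and light-tailed, well-conditioned data, a one-pass algorithm can realize the Gaussian law that diffusion approximations predict. It does so in total variation, in nearly linear dimension, and with almost the sandwich covariance. Consequently, any probability guarantee for the Gaussian mean model with covariance $\Gamma/N$ transfers to model-free regression, at an additive cost of $2e^{-L}$.

## References

Agrawalla, B., Balasubramanian, K., & Ghosal, P. (2025). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734.

Ahn, S., Korattikara, A., & Welling, M. (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*.

Benjamini, Y. & Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B*, 57.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., & Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 68.

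Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 34.

Chang, W. & Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. Preprint.

Chang, W., Kuchibhotla, A. K., & Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint.

Corney, J. F. & Drummond, P. D. (2003). Gaussian quantum operator representation for bosons. *Phys. Rev. A*, 68.

Cover, T. M. & Thomas, J. A. (2006). *Elements of Information Theory*. Wiley.

Fan, J., Gong, W., Li, C. J., & Sun, Q. (2018). Statistical sparse online regression: a diffusion approximation perspective. *AISTATS*, PMLR 84.

Grama, I. & Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields*, 111.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

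Keslin, J. & Wu, W. B. (2026). Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.*, 50.

Li, L. & Wang, Y. (2022). On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.

Lin, L., Su, F., Mou, W., Ding, P., & Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lou, M., Bresler, G., & Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Polyak, B. T. & Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 16.

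Rinaldo, A., Wasserman, L., & G'Sell, M. (2019). Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. *Ann. Statist.*, 47.

Sur, P. & Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

Wang, X., Kasprzak, M. J., Negrea, J., Bourguin, S., & Huggins, J. H. (2025). Quantitative error bounds for scaling limits of stochastic iterative algorithms. arXiv:2501.12212.

## A A Positivity Lemma for Complex Gaussian Integrals

For complex vectors, the dot product is bilinear. The following lemma is the source of the dimension-free bound in Lemma 2.6.

**Lemma A.1.** There is an absolute constant $C_1\ge1$ with the following property. Let $R^2\ge C_1p$. Let $P$ be holomorphic on $\{w\in\mathbb C^p:|w|\le12R\}$, with $|P|\le\mu:=R^2/40$ there, and suppose $P(-w)=\overline{P(w)}$ for real $w$. Then

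$$\int_{w\in\mathbb R^p,\ |w|\le R}e^{P(w)}\varphi(w)\,dw>0.$$

*Proof.* For a homogeneous polynomial $h_k$ of degree $k$, let $[h_k]$ be the supremum of its modulus on the complex unit ball. For $k\ge1$, on that ball,

$$|\nabla h_k|\le ek[h_k],\qquad|\Delta h_k|\le2ek(k+p)[h_k].\tag{A.1}$$

The first bound is Cauchy's estimate with radius $1/k$. For the second, put $\eta^2=1/(k(k+p))$. The coefficient of $\omega^2$ in the polynomial $\omega\mapsto\mathbb Eh_k(w+\omega\eta g)$ is $\eta^2\Delta h_k(w)/2$. For $|\omega|=1$, $|w|\le1$ and $v=\operatorname{Re}(\bar\omega w)$,

$$\mathbb E|w+\omega\eta g|^k\le\mathbb Ee^{k\eta v\cdot g+k\eta^2|g|^2/2}\le(1-k\eta^2)^{-p/2}\exp\frac{k^2\eta^2}{2(1-k\eta^2)}\le e.$$

Cauchy's estimate in $\omega$ gives the second bound.

For a power series $h=\sum_kh_k$, set $\|h\|_*=\sum_k(6R)^k[h_k]$. Since $[P_j]\le\mu(12R)^{-j}$, both $\|P\|_*$ and $\sum_jj(6R)^j[P_j]$ are at most $2\mu$. For $t\in[0,1]$, define

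$$I_t(h)=\int_{|w|\le R}he^{tP}\varphi\,dw,\qquad\mathcal Th=\sum_{1\le k\le R^2}\frac{\Delta h_k+t\nabla P\cdot\nabla h_k}{k}.$$

By (A.1),

$$\|\mathcal Th\|_*\le\frac{2e(R^2+p)+2e^2\mu}{36R^2}\|h\|_*\le\tfrac12\|h\|_*.$$

Euler's identity gives

$$\operatorname{div}(e^{tP}\varphi\nabla h_k)=(\Delta h_k+t\nabla P\cdot\nabla h_k-kh_k)e^{tP}\varphi.$$

Divide by $k$, sum over $1\le k\le R^2$, and integrate over the real ball. The normal derivative of $h_k/k$ is $h_k/R$, and the density of $|g|$ at $R$ is at most $e^{-R^2/4}$ for large $C_1$. The boundary term is therefore at most $e^{\mu-R^2/4}\|h\|_*$. The terms of $h$ of degree above $R^2$ contribute at most $6^{-R^2}e^\mu\|h\|_*$. Hence

$$|I_t(h)-h_0I_t(1)-I_t(\mathcal Th)|\le2e^{\mu-R^2/4}\|h\|_*.$$

Apply this to $P,\mathcal TP,\mathcal T^2P,\dots$, whose norms sum to at most $4\mu$. We obtain

$$\Big|\frac d{dt}I_t(1)\Big|=|I_t(P)|\le4\mu\big(|I_t(1)|+2e^{\mu-R^2/4}\big).$$

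By symmetry $I_t(1)$ is real, and $I_0(1)\ge1/2$. Up to its first zero, Grönwall's inequality gives

$$I_t(1)\ge\tfrac12e^{-R^2/10}-2e^{-9R^2/40}>0.$$

So there is no zero on $[0,1]$. ∎

## B Deferred Proofs in §2

Assumption 2.1 gives $\|v^{\mathrm T}x\|_{L^j}\le CKj$ for real or complex unit $v$. The matrices $H,S,V$ and their inverses have norm $\widetilde O(1)$. We bound vector and matrix expectations by testing against unit vectors and applying Hölder's inequality. These bounds therefore contain no factor of $p$.

### B.1 Proof of Lemma 2.2

Let $\mathcal R$ be the excess population risk. Let $h_j$ be the $j$th stochastic gradient, evaluated at $\theta_{j-1}$. With $\eta=(pn)^{-1/2}$, expanding $|\theta_j-\theta_*|^2$ gives

$$\sum_{j\le n}h_j^{\mathrm T}(\theta_{j-1}-\theta_*)\le\frac{K^2}{2\eta}+\frac\eta2\sum_{j\le n}|h_j|^2.$$

Since $|\psi(x^{\mathrm T}\theta,y)|\le|\psi(x^{\mathrm T}\theta_*,y)|+K|x^{\mathrm T}(\theta-\theta_*)|$, the right side has $L^Q$ norm $\widetilde O(\sqrt{pn})$.

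The martingale differences $d_j=(\nabla\mathcal R(\theta_{j-1})-h_j)^{\mathrm T}(\theta_{j-1}-\theta_*)$ have $L^Q$ norm $\widetilde O(1)$. Burkholder's inequality bounds the $L^Q$ norm of their sum by $CQ(\sum_j\|d_j\|_{L^Q}^2)^{1/2}=\widetilde O(\sqrt n)$. Convexity and Markov's inequality then give $\mathcal R(b)=\widetilde O(\sqrt{p/N})$ with probability at least $1-e^{-Q}$.

The Hessian of $\mathcal R$ is $O(K^5)$-Lipschitz and is at least $I/K$ at $\theta_*$. By convexity, $\min\{|b-\theta_*|^2,1\}\le\widetilde O(1)\mathcal R(b)$. Thus $|b-\theta_*|=\widetilde O(s^{-5})$.

Given such a $b$, a sample is unretained with negligible probability. The conditional means of $\widehat H,\widehat S$ are therefore within $\widetilde O(s^{-5})$ of $H,S$.

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. An average of $n$ i.i.d. positive semidefinite matrices of norm at most $A_1$, whose mean has norm at most $A_2$, is within $C(\sqrt{A_1A_2Q/n}+A_1Q/n)$ of its mean with probability at least $1-2pe^{-Q}$. Here $A_1=\widetilde O(p)$ and $A_2=\widetilde O(1)$, so the deviations are $\widetilde O(s^{-10})$. ∎

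### B.2 Proof of Lemma 2.3

The stepsize satisfies

$$N^{-1}\le\gamma_t=\widetilde O(N^{-1}),\qquad0\le-\dot\gamma_t\le\gamma_t^2\ \text{ a.e.},\qquad Q\le\int_0^T\gamma_t\,dt=\widetilde O(1).\tag{B.1}$$

The matrices $B,\widehat H$ and their inverses have norm $\widetilde O(1)$. Hence the one-dimensional marginals of $a$ and $z$ are sub-exponential with scale $\widetilde O(1)$, and $|a|,|z|=\widetilde O(\sqrt p)$ surely.

Since $N\gamma_T=(1-0.3\varepsilon)^{-1}$, condition (2.2) gives $B^{-1}VB^{-1}\preceq(1-0.6\varepsilon)I$. Using $\mathcal B$ and $\mathbb E[x\psi(x^{\mathrm T}\theta_*,y)]=0$, we obtain

$$\begin{aligned}\mathbb E[q(0)a]&=\widetilde O(s^{-4}),\qquad\mathbb E[q'(0)az^{\mathrm T}]=-I+\widetilde O(s^{-4}),\\ \mathbb E[q(0)^2aa^{\mathrm T}]&\preceq\big(1-0.6\varepsilon+\widetilde O(s^{-4})\big)I.\end{aligned}\tag{B.2}$$

For $k\ge1$, the $k$th coefficient of $q$ is at most $K^k$ in modulus. So for some $\Lambda=\widetilde O(1)$ and all complex $|w|\le4\delta$,

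$$\|\nabla G(w)-\nabla G(0)\|\le\sum_{k=2}^Q\Lambda^{k+1}|w|^{k-1}=\widetilde O(s^{-1}).$$

Thus $\|\nabla G+I\|\le1/2$ on this ball, and $|G(0)|\le\delta$. The field points strictly inward on the boundary, and the flow contracts distances at rate at least $\gamma_t/2$. It is holomorphic and real at real points because $G$ is a real polynomial. By (B.1), $\exp(-\int_t^T\gamma)\le\gamma_T/\gamma_t$, which proves the Lipschitz bound.

For a retained sample, Taylor's theorem gives

$$|q(z^{\mathrm T}w_*)-\psi(x^{\mathrm T}\theta_*,y)|\le(K|z^{\mathrm T}w_*|)^{Q+1}.$$

As $|w_*|=\widetilde O(s^{-4})$, the right side has $L^2$ norm at most $e^{-Q}$. Unretained samples contribute negligibly by Cauchy–Schwarz, so $G(w_*)$ is negligible. Finally, contraction gives $|\Phi_0(0)-w_*|\le e^{-Q/2}|w_*|+2|G(w_*)|$. ∎

### B.3 Proof of Lemma 2.4

We have $|q(u)|\le Q^2e^{Q^2|u|}$ on $\mathbb C$, and $\sigma^2\le\gamma|z|^2=\widetilde O(s^{-20})$. Consequently,

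$$|r(\beta)|\le2Q^2\kappa e^{Q^2|\beta|}.$$

A typical sample has $\kappa\le e$, so $r_0,r_1=\widetilde O(1)$ in all cases. Writing $\lambda=(\alpha,\beta)$, there is thus a $\Lambda=\widetilde O(1)$ with

$$|F_0(\lambda)|\le Ce^{\Lambda^2|\lambda|^2},\qquad|F_1(\lambda)|\le C\kappa e^{\Lambda^2|\lambda|^2}.\tag{B.3}$$

Since $s\ge2\Lambda$, substitution in (2.5) proves (b).

For (a), take $u(w)=e^{v\cdot w}$ with real $v$. Put $\lambda=U^{\mathrm T}v$ and $Z=\exp(v\cdot m-v^{\mathrm T}Dv/2)$. The Gaussian shift formula is

$$\mathbb E[e^{iv\cdot\zeta}h(\zeta)]=e^{-v^{\mathrm T}Dv/2}\,\mathbb Eh(\zeta+iDv)$$

for polynomials $h$. It shows that the right side of (2.7) is $ZF_1(\lambda)$.

On the left side, the integrand at the ordinary move is $ZF_0(\lambda)$. Integrating the corrective move against $\rho$ gives

$$Ze^{-s^2|\lambda|^2/2}\int e^{s\xi\cdot\lambda}\rho(\xi)\,d\xi=Z\,\mathbb EF\big(\lambda+(g'+ig)/s\big)=ZF(\lambda).$$

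Here $g'$ is an independent copy of $g$. The last equality is the mean value property, since the law of $g'+ig$ is invariant under complex rotations.

Now $(1-1/M)F_0+F/M=F_1$, so (2.7) holds for exponentials. Differentiating at $v=0$, as permitted by (b), proves it for polynomials. Taking $v=0$ also shows that $\int\rho=1$.

For (c), note that $\rho$ is real because $F$ has real coefficients. For a typical sample,

$$F_0(\lambda)=1+r_0\alpha+r_1\alpha\beta-\tfrac12r_1^2\sigma^2\alpha^2+\text{terms of degree at least three}.$$

Thus $F_1-F_0-\frac12r_1^2\sigma^2\alpha^2$ has no terms of degree below three. The Schwarz lemma for $|\lambda|\le1/\Lambda$, and (B.3) elsewhere, give

$$|F(\lambda)-1|\le\widetilde O\big(|\lambda|+M\sigma^2|\lambda|^2+M|\lambda|^3\big)e^{\Lambda^2|\lambda|^2}.$$

For $|\xi|^2\le Q$, it follows that

$$|\rho(\xi)/\varphi(\xi)-1|=\widetilde O(s^{-1}+M\sigma^2s^{-2}+Ms^{-3})=\widetilde O(s^{-1/2}).$$

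By (b), the mass of $|\rho|$ outside the disc is at most $CMe^{-Q/4}$. Restricting $\rho$ to the disc and normalizing therefore changes $\Pi$ negligibly. ∎

### B.4 Proof of Lemma 2.5

Fix an admissible state. The variable $z^{\mathrm T}m$ is sub-exponential with scale $\widetilde O(s^{-1})$, so

$$\mathbb E\kappa\le C,\qquad\mathbb E[\kappa;\ \text{atypical}]\ \text{ is negligible}.\tag{B.4}$$

For typical samples, Taylor expansion of $q$ gives

$$r_0=q(0)+q'(0)z^{\mathrm T}m+\widetilde O(|z^{\mathrm T}m|^2+\sigma^2),\qquad r_1=q'(0)+\widetilde O(|z^{\mathrm T}m|+\sigma).$$

We also have $\|\mathbb EUU^{\mathrm T}\|=\widetilde O(\gamma^2)$ and $\|U\|^2=\widetilde O(\gamma s^{-20})$.

Write $\Delta$ for the change in one update. Corrective moves contribute $\widetilde O(\gamma s/M)$ to $\mathbb E\Delta m$, and $\widetilde O(\gamma^2s^2/M)$ to $\mathbb E\Delta D$. For ordinary moves we use (B.2) and the expansions above. Together these give

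$$\mathbb E\Delta m=\gamma\big(-m+\widetilde O(s^{-3/2})\big),\qquad\mathbb E\Delta D\preceq-2\gamma D+(1-\varepsilon/2)\gamma^2I.$$

For either move, $|\Delta m|^2=\widetilde O(\gamma s^{-18})$. Also $\Delta D=UJU^{\mathrm T}$ for a symmetric $2\times2$ matrix $J$ of norm $\widetilde O(s^2)$. Hence

$$\|\Delta D\|=\widetilde O(\gamma s^{-18}),\qquad(\Delta D)^2\preceq\widetilde O(\gamma s^{-16})UU^{\mathrm T}.$$

Both moves preserve $D\succeq0$, and $\gamma_t$ is continuous. The state is therefore nearly admissible at the first time $\varrho$ at which it is not admissible.

In terms of $Y$, these estimates read

$$\mathbb E\Delta Y\preceq\gamma\big((1-\varepsilon/2)I-2Y\big),\qquad\|\Delta Y\|\le1/s,\qquad\|\mathbb E(\Delta Y)^2\|=\widetilde O(\gamma s^{-16}).$$

Between arrivals, (B.1) gives $\dot Y\preceq\gamma Y$. At an arrival, the Golden–Thompson inequality gives

$$\operatorname{tr}e^{s(Y+\Delta Y)}\le\operatorname{tr}\big(e^{sY}e^{s\Delta Y}\big)\le\operatorname{tr}\big[e^{sY}\big(I+s\Delta Y+s^2(\Delta Y)^2\big)\big].$$

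Before $\varrho$, the drift of $\operatorname{tr}e^{sY}$ is thus at most

$$s\gamma_t\operatorname{tr}\big[e^{sY}\big((1-\varepsilon/3)I-Y\big)\big]\le\gamma_t(p+1)e^{s(1-\varepsilon/3)}.$$

The last step applies $ve^{-v}\le1$ to each eigenvalue. At time $\varrho$ the trace is at least $e^{s(1-\varepsilon/4)}$. Stopping at $\varrho\wedge T$ yields

$$\mathbb P(\varrho\le T)\le(p+1)\Big(1+\int_0^T\gamma_t\,dt\Big)e^{-s\varepsilon/12},$$

which is negligible. ∎

### B.5 Proof of Lemma 2.6

Put $\varepsilon'=\varepsilon/5$ and $R_*=\delta/\sqrt{\gamma_t}$, so that $R_*^2\ge ps^{17}$. Define

$$\Psi(v)=\gamma_T^{-1/2}\big[\Phi_t(m+D^{1/2}v)-\Phi_t(m)\big].$$

By Lemma 2.3, $\Psi$ is holomorphic and $\sqrt{1-\varepsilon'}$-Lipschitz on $\{|D^{1/2}v|\le2\delta\}$. This set contains the complex ball of radius $R_*$.

Write $\Psi(v)=Av+\Psi_2(v)$, where $A=\nabla\Psi(0)$ is real. The Schwarz lemma gives $|\Psi_2(v)|\le2|v|^2/R_*$ on that ball. The matrix $J=I-A^{\mathrm T}A$ satisfies $\varepsilon'I\preceq J\preceq I$.

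Extend $\varphi$ holomorphically. After a change of variables, there is a function $\widetilde f$ with $|\widetilde f|\le1$ such that

$$W_t(m,D)=\int_{\mathbb R^p}\widetilde f(h)\int_{|D^{1/2}v|\le\delta/8}\varphi\big(h-\Psi(iv)\big)\varphi(v)\,dv\,dh.\tag{B.5}$$

The modulus of the integrand is at most $\varphi(h-\operatorname{Re}\Psi(iv))\,e^{(1-\varepsilon')|v|^2/2}\varphi(v)$.

Let $R=Q^2\sqrt p$ and $\Omega=\{|h|\le Q\sqrt p,\ |J^{1/2}v|\le R\}$. This set lies inside the domain of integration, because $R/\sqrt{\varepsilon'}\le R_*/8$. Since $|\Psi(iv)|\le|v|$, the part of (B.5) outside $\Omega$ has modulus at most

$$\varepsilon'^{-p/2}\,\mathbb P\big(|g|+|g'|/\sqrt{\varepsilon'}>Q\sqrt p\big)\le2(2/\varepsilon')^{p/2}e^{-\varepsilon'Q^2p/16}\le\tfrac14.\tag{B.6}$$

For $|h|\le Q\sqrt p$, let $k(h)$ be the inner integral restricted to $\Omega$. Substituting $w=J^{1/2}v$ gives

$$k(h)=\frac{\varphi(h)}{\sqrt{\det J}}\int_{|w|\le R}e^{P(w)}\varphi(w)\,dw,$$

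where

$$P(w)=h\cdot\Psi(iv)-iAv\cdot\Psi_2(iv)-\tfrac12\Psi_2(iv)\cdot\Psi_2(iv).$$

For complex $|w|\le12R$, we have $|v|\le12R/\sqrt{\varepsilon'}\le R_*$. Therefore

$$|P(w)|\le\frac{12R^2}{Q\sqrt{\varepsilon'}}+R^2\,\widetilde O\Big(\frac{\sqrt p}{R_*}\Big)\le\frac{R^2}{40}.$$

Because $\Psi$ is real at real points, $P(-w)=\overline{P(w)}$ for real $w$. Lemma A.1 now shows that $k(h)>0$.

For $f\equiv1$ we have $u_t\equiv1$ and $W_t\le1$. By (B.6), the integral of $k$ over $\{|h|\le Q\sqrt p\}$ is at most $5/4$. For general $f$, positivity of $k$ gives $|W_t|\le5/4+1/4\le2$. ∎

### B.6 Proof of Theorem 2.7

The Poisson process requests more samples than remain with probability at most $e^{-c\varepsilon^2N}$. This is negligible, so we may treat the stream as infinite. Fix $f$ with $|f|\le1$.

*Step 1: growth and tails.* We have $|u_T(w)|\le\exp(|\operatorname{Im}w|^2/(2\gamma_T))$. Lemma 2.3 then gives

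$$|u_t(w)|\le\exp\big(|\operatorname{Im}w|^2/(2\gamma_t)\big),\qquad|w|\le4\delta.\tag{B.7}$$

Fix $t$, and write $\gamma=\gamma_t$ and $n_*=\delta^2/\gamma$. Then $ps^{17}\le n_*\le N$. If $\zeta$ is a centered Gaussian with covariance at most $(1-\varepsilon/5)\gamma I$, then

$$\mathbb E\,e^{(1+\varepsilon/10)|\zeta|^2/(2\gamma)}\le(10/\varepsilon)^{p/2}.$$

Consequently,

$$\mathbb E\big[e^{(1+\varepsilon/20)|\zeta|^2/(2\gamma)};\ |\zeta|>\delta/8\big]\le(10/\varepsilon)^{p/2}e^{-\varepsilon n_*/2560}\le e^{-\varepsilon n_*/3000}.\tag{B.8}$$

*Step 2: polynomial approximation.* Fix an admissible state $(m,D)$. Let $u^\sharp$ be the Taylor polynomial of $u_t$ at $m$ of degree $\lfloor n_*\rfloor$. By (B.7) and Cauchy's estimate with radius $\sqrt{k\gamma}\le\delta$, its part of degree $k\ge1$ is bounded at $m+w$ by

$$\big(e|w|^2/(k\gamma)\big)^{k/2}\le e^{|w|^2/(2\gamma)}.$$

Summing over $k$, and using the gradient bound in (A.1), we get

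$$|u^\sharp(m+w)|+|\nabla u^\sharp(m+w)|\le N^Ce^{|w|^2/(2\gamma)},\qquad w\in\mathbb C^p.\tag{B.9}$$

For $|w|\le\delta/4$, Cauchy's estimate with radius $\delta$ gives

$$|(u_t-u^\sharp)(m+w)|\le e^{n_*/2}\sum_{k>n_*}4^{-k}\le2e^{-0.8n_*}.\tag{B.10}$$

The gradient of this difference is therefore negligible for $|w|\le\delta/8$.

*Step 3: one update.* Fix a sample and apply (2.7) to $u^\sharp$. Since $\gamma|z|^2=\widetilde O(s^{-20})$,

$$|q(z^{\mathrm T}(m+i\zeta))|\le Q^2\kappa e^{Q^2|z||\zeta|}\le eQ^2\kappa\,e^{\varepsilon|\zeta|^2/(40\gamma)}.$$

By (B.8)–(B.10), the right side of (2.7) equals $\langle u_t+\gamma\mathcal Lu_t\rangle_{m,D}$ up to $\kappa$ times a negligible quantity.

For the left side, call a move *short* if $|m'-m|\le\delta/Q$. The ordinary move is short, as is every corrective move with $|\xi|^2\le Q$. By the bounds in §B.4, every move in $\Pi$ has $\|D'\|\le(1-\varepsilon/5)\gamma$, so short moves lead to nearly admissible states. For a short move, (B.8)–(B.10) give

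$$\big|\mathbb Eu^\sharp(m'+iD'^{1/2}g)-W_t(m',D')\big|\le2e^{-0.8n_*}+N^Ce^{n_*/(2Q^2)-\varepsilon n_*/3000},$$

which is negligible.

As $s^2\|U\|^2\le\gamma/8$, a move that is not short has $|\xi|^2\ge8n_*/Q^2$. By (B.9) and Lemma 2.4(b), all such moves together contribute at most

$$\kappa N^C(10/\varepsilon)^{p/2}\int_{|\xi|^2\ge8n_*/Q^2}e^{|\xi|^2/16-|\xi|^2/4}\,d\xi.$$

This too is $\kappa$ times a negligible quantity. We have shown that

$$\Big|\int_{\text{short}}W_t\,d\Pi-\langle u_t+\gamma\mathcal Lu_t\rangle_{m,D}\Big|\le\kappa\cdot\text{negligible}.$$

Now use $|W_t|\le2$ from Lemma 2.6. For a typical sample, Lemma 2.4(c) lets us replace the integral by the expectation under the algorithm's transition, with negligible error. For an atypical sample, the same replacement costs at most $C\kappa$ by Lemma 2.4(b). Averaging over the sample and using (B.4), we conclude that

$$\mathbb EW_t(m',D')-W_t(m,D)=\gamma_t\langle G\cdot\nabla u_t\rangle_{m,D}+\text{negligible},\tag{B.11}$$

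uniformly over $f$, $t$ and admissible states.

*Step 4: the whole trajectory.* The function $u_t$ is constant along the flow. Hence

$$\partial_tW_t(m,D)=-\gamma_t\langle G\cdot\nabla u_t\rangle_{m,D}.$$

Updates arrive at rate one, so this derivative cancels the main term of (B.11). Dynkin's formula, stopped at the exit time $\varrho$ of §B.4, gives

$$\mathbb EW_{\varrho\wedge T}(m_{\varrho\wedge T},D_{\varrho\wedge T})=W_0(0,0)+\text{negligible}=u_T(\Phi_0(0))+\text{negligible}.$$

By Lemmas 2.5 and 2.6, the event $\{\varrho\le T\}$ contributes negligibly. On its complement every instruction is defined. There, (B.8) removes the truncation from $W_T$, and Gaussian integration gives

$$\mathbb E_gu_T(m+iD^{1/2}g)=\mathbb E_gf\big(m+(\gamma_TI-D)^{1/2}g\big).$$

Since $f$ was arbitrary, $B^{-1}(\widehat\theta-b)$ is within negligible total variation distance of $\mathcal N(\Phi_0(0),\gamma_TI)$. Replacing the mean by $w_*$ costs at most $|\Phi_0(0)-w_*|/\sqrt{\gamma_T}$, which is negligible by Lemma 2.3.

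Finally, $b+Bw_*=\theta_*$ and $\gamma_TB^2=\Gamma/N$. This proves the conditional statement, and Lemma 2.2 gives the unconditional one. ∎

## C Deferred Proofs in §3

### C.1 Proof of Corollary 3.1

On $\mathcal B$,

$$\|V^{-1/2}\widehat VV^{-1/2}-I\|=\widetilde O(s^{-4})\le\varepsilon/2.$$

Hence $(1+\varepsilon)V\preceq(1+2\varepsilon)\widehat V\preceq(1+3\varepsilon)V$, which implies (2.2). Apply Theorem 2.7 conditionally, studentize, and add $\mathbb P(\mathcal B^c)$. ∎

### C.2 Proof of Proposition 3.2

Adding independent Gaussian noise to the estimator reduces the claim to $\Gamma=1.1I$. Use the first $2N$ coordinates as a Gaussian channel with power $2/N$ and noise variance $1.1/N$ per coordinate. Its capacity over these coordinates is $N\log(1+2/1.1)>1.03N$.

By the Gaussian channel coding theorem (Cover & Thomas, 2006, Chapter 9), there are $\lceil e^N\rceil$ vectors of norm at most $2$ that can be decoded from $\mathcal N(\theta,\Gamma/N)$ with error probability $o(1)$.

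Take $\theta$ uniform on these vectors. Given the design, Gaussian maximality of entropy and Jensen's inequality bound the mutual information between $\theta$ and the regression data by $(N/2)\log5<0.81N$. Fano's inequality shows that every decoder based on these data errs with probability at least $0.19-o(1)$. Applying the channel decoder to $\widehat\theta$ forces the largest total variation distance to be at least $0.19-o(1)$. ∎

## D Deferred Proofs in §4

*Proof of Proposition 4.2.* Condition on $\mathcal A$. We have $H\succeq I/K$, and the conditional variance bound gives $S\succeq I/K^2$. Also $|\theta_{\mathcal A}|^2\le K\,\mathbb Ey^2\le4K^3$. Therefore

$$\mathbb P\big(|y-x_{\mathcal A}^{\mathrm T}\theta_{\mathcal A}|>2(K+2K^{5/2})t\big)\le\min\{1,4e^{-2t}\}\le2e^{-t}.$$

So Assumption 2.1 holds with $K^6$ in place of $K$. By §C.1, $\Gamma=\widehat\nu^2I$ satisfies (2.2) on $\mathcal B$. Theorem 2.7 lets us replace $\widehat\theta$ by $\theta_{\mathcal A}+\widehat\nu g/\sqrt N$, with $g$ independent of the burn-in, at a total variation cost of $2e^{-L}$. This proves (i).

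After the replacement, the p-values are conditionally independent and the null p-values are uniform. In that setting the procedure has false discovery rate at most $\alpha$ (Benjamini & Hochberg, 1995). The false discovery proportion lies in $[0,1]$, so (ii) follows.

For (iii), a union bound shows that all coordinate errors of the replacement are at most $\tau$ with probability at least $1-\alpha$. On this event, null coordinates are removed and coordinates above $2\tau$ survive. Each nonnull coordinate has error at most $2\tau$ after thresholding. ∎

## E Further Remarks and Directions

**Unmodified SGD.** Theorem 2.7 concerns the corrected iteration. It does not bound the distance between ordinary SGD and its diffusion limit.

**Size of the constants.** The exponent $C_0$ is large and has not been optimized. The result identifies what is statistically attainable, and we make no claim about performance at practical sample sizes. The sharp power of the logarithm remains open.

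**Memory.** The spent covariance and the preconditioner take $O(p^2)$ space. We do not know whether the same model-free law can be obtained with nearly linear memory.

**Tails and smoothness.** The proof uses light tails to truncate with negligible bias, and analyticity to replace the gradient by a polynomial. Heavy-tailed data, the quantile loss and the Poisson loss fall outside Assumption 2.1.
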